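# DEGREE-FREE LEADING RATES FOR LEARNING GAUSSIAN GRAPHICAL MODELS FROM GLAUBER DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study polynomial-time recovery of a Gaussian graphical model from one Glauber trajectory with rate-one coordinate updates. For maximum degree $k$ and minimum normalized edge strength $\alpha$, the best previous observation time is $\widetilde O(k^2/\alpha^2)$ (Anonymous, 2026). We remove the degree from the inverse-square term. From every initial state, time $\widetilde O(\alpha^{-2}+k^6/\alpha)$ suffices. From a zero, stationary, or independent Gaussian initial state, a second algorithm needs only $\widetilde O(\alpha^{-2}+k/\alpha)$. Neither bound involves the mixing time or condition number. Up to logarithms, they match the information-theoretic lower bound when $\alpha\le k^{-6}$ and $\alpha\le 1/k$, respectively. In these ranges they also improve the best exhaustive-search guarantee by a factor of $k$.

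## 1 INTRODUCTION

Weak interactions take many observations to detect. When a variable has many neighbors, one must also work out which neighbor is responsible for an observed effect. We ask whether these two costs have to multiply.

A Gaussian graphical model (GGM) is a law $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^d$, whose graph joins $i\ne j$ when $\Theta_{ij}\ne0$. Put $\theta_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. We assume that all degrees are at most $k$ and that $|\theta_{ij}|\ge\alpha$ on edges.

In Glauber dynamics, every coordinate carries an independent rate-one Poisson clock. When its clock rings, the coordinate is redrawn from its conditional law given the rest. The learner sees the initial state $z=x(0)$ and the time, label and outcome of every update up to time $T$.

> *Problem* 1 (Degree-free leading rate). Can a polynomial-time algorithm recover the graph, without assumptions on mixing or conditioning, in an observation time whose $\alpha^{-2}$ term is independent of $k$?

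Shen et al. (2026) gave a polynomial-time algorithm with $T=\widetilde O(k^3\alpha^{-5})$. They also proved that $T=\Omega(\alpha^{-2}\log d)$ is necessary, even for degree one and a stationary start. Anonymous (2026) lowered the upper bound to $\widetilde O(k^2\alpha^{-2})$, and to $\widetilde O(k\alpha^{-2})$ with exhaustive search. Both bounds remain polynomially far from the lower bound, however weak the edges are. We answer Problem 1 affirmatively.

### 1.1 Results

Let $1\le k<d$, $0<\alpha<1$ and $0<\delta<1/4$. The inputs are $k,\alpha,\delta$ and the trajectory. Recovery means returning the exact graph with probability at least $1-\delta$. Throughout, $\widetilde O$ hides a fixed power of $\log(d/(\alpha\delta))$.

The first theorem has the same hypotheses as Theorem 1.1 of Anonymous (2026).

**Theorem 1.1 (Uniform structure learning).** *A randomized polynomial-time algorithm recovers the graph, for every model in the class and every initial state, in observation time*
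$$T=\widetilde O\big(\alpha^{-2}+k^6\alpha^{-1}\big).$$

The second term can be made much smaller unless the initial state produces a large drift. Rescale the coordinates so that $\Theta_{jj}=1$. Then $\mathbb Ex(t)=e^{-t\Theta}z$, and we measure the speed of this mean by
$$\mathcal D(z)=\sup_{t\ge0}\,(1+t)\,\|\Theta e^{-t\Theta}z\|_\infty^2 .$$

**Theorem 1.2 (Resolvent structure learning).** *A deterministic polynomial-time algorithm, which is not given $\mathcal D(z)$, recovers the graph once the observation time reaches*
$$T=\widetilde O\big(\alpha^{-2}+(k+\mathcal D(z))\,\alpha^{-1}\big).$$

**Corollary 1.3 (Standard initializations).** *Time $T=\widetilde O(\alpha^{-2}+k\alpha^{-1})$ suffices in each of the following cases:*

1. *$z^\top\Theta z\le k+1/\alpha$, for example $z=0$;*
2. *$z\sim\mathcal N(0,\Theta^{-1})$;*
3. *the $z_j\sim\mathcal N(0,1/\Theta_{jj})$ are independent.*

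Up to logarithms, Theorem 1.1 improves on $k^2\alpha^{-2}$ for $\alpha<k^{-4}$ and is optimal for $\alpha\le k^{-6}$. For larger $\alpha$ and worst-case starts, we do not improve the earlier bound. Corollary 1.3 gains a factor $\min\{k^2,k/\alpha\}$ for all parameters and is optimal for $\alpha\le1/k$. We do not know whether its rate is attainable from every start, or whether efficient algorithms need the term $k/\alpha$.

**Ideas behind the proofs.** For Theorem 1.1, we sum the updates of $x_i$ with signs chosen online. The signs correlate with $x_j$ and nearly cancel all other coordinates. This is possible because, after logarithmic time, $x_j$ contains a constant amount of noise that the other coordinates do not reveal. Large jumps interfere with the cancellation. However, a vertex that makes many large jumps has edges that are easy to test directly.

For Theorem 1.2, we use increments over time about $1/\lambda$ to estimate the resolvent $(\Theta+\lambda I)^{-1}$. A Newton step for its inverse improves the current estimate of $\Theta$. The improvement permits a smaller $\lambda$, which makes the next step less noisy.

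### 1.2 Related work

**Learning from dynamics.** Structure learning from Glauber updates goes back to Bresler et al. (2018) for Ising models. Gaitonde et al. (2025) treat higher-order fields. Tirukkonda et al. (2026) study the Gaussian case under contraction assumptions. Tirukkonda & Dasarathy (2026) reach inverse-square dependence on $\alpha$ without mixing, by exhaustive search.

The closest work is Anonymous (2026). Our uniform algorithm uses its local test, its two update patterns and its interpolation across window lengths. The median calibration of scales is due to Shen et al. (2026), as is the idea of overwriting an update to decouple its noise.

**Debiasing and balancing.** Isolating one regression coefficient with nearly orthogonal weights follows Zhang & Zhang (2014). Deshpande et al. (2019) use predictable weights for dependent data. Our sign rule adapts potential arguments from balancing games (Spencer, 1977) and defensive forecasting (Vovk et al., 2005).

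The Newton step is that of Schulz (1933). Janková & van de Geer (2015) use it to debias the graphical lasso. Ren et al. (2015) obtain an entrywise rate of the same two-term form as ours from independent samples, assuming a bounded spectrum. Here, a decreasing sequence of shifts $\lambda$ replaces that assumption.

**Comparison of structure-learning guarantees.** Table 1 lists bounds that do not depend on conditioning. The LS-DuNeS bound of Tirukkonda & Dasarathy (2026) is $k^2\alpha^{-2}$ times an instance-dependent logarithm, with exhaustive search.

Table 1: Observation times, with logarithmic factors omitted.

| Method | Time $T$ | Computation | Initial state |
|---|---|---|---|
| Shen et al. | $k^3\alpha^{-5}$ | Polynomial | Any |
| Tirukkonda & Dasarathy: AU-DuNeS | $k^4\alpha^{-2}$ | Exhaustive | Any |
| Anonymous: local | $k^2\alpha^{-2}$ | Polynomial | Any |
| Anonymous: OLS | $d\alpha^{-2}$ | Polynomial | Any |
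| Anonymous: subset | $k\alpha^{-2}$ | Exhaustive | Any |
| **This work: uniform** | $\alpha^{-2}+k^6\alpha^{-1}$ | Polynomial | Any |
| **This work: resolvent** | $\alpha^{-2}+k\alpha^{-1}$ | Polynomial | As in Corollary 1.3 |

## 2 TECHNICAL OVERVIEW

### 2.1 Uniform algorithm

**Signs that isolate one coefficient.** Each update of $i$ gives a regression row $y_t=\beta_i^\top X_t+\xi_t$, where $X_t$ lists the other coordinates and $\beta_{ij}=-\Theta_{ij}/\Theta_{ii}$. Over $R$ rows, we choose signs $\chi_t$ before the noises $\xi_t$ are drawn. The aim is
$$\sum_t\chi_tX_{t,j}\gtrsim R,\qquad \Big|\sum_t\chi_tX_{t,v}\Big|\le\widetilde O(1)\Big(\sum_tX_{t,v}^2\Big)^{1/2}\quad(v\ne i,j).$$
The noise in $\sum_t\chi_ty_t/\sum_t\chi_tX_{t,j}$ is then $\widetilde O(R^{-1/2})$, with no degree factor.

Our sign rule makes the first sum at least the total error, minus one, of an online predictor of $X_{t,j}$ from the other coordinates. To bound that error from below, we construct a shift of the update noises that has constant norm and moves only $x_j$.

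**A pilot estimate.** The other coordinates may be very large, so we first subtract a rough estimate of their effect. Call a vertex *active* if its jumps have large total energy at scale $1/\alpha$. Short update patterns decide every pair with an active endpoint. At the remaining vertices, the same patterns estimate each coefficient to an accuracy matched to the jumps of the corresponding neighbor.

**A reference update.** Even a small coefficient error matters if a coordinate wanders far. We therefore split time into blocks and subtract a reference row within each block. The noise of an ordinary reference row would affect later predictors, and hence later signs. We use an update that is overwritten before any strongly coupled neighbor reads it.

### 2.2 Resolvent algorithm

Take $\Theta_{jj}=1$ and put $A=\Theta+\lambda I$. In equilibrium, an increment over an exponential time of rate $\lambda$ has covariance $2A^{-1}$. Suppose that $\widehat A=A+\Delta$, where each row of $\Delta$ has at most $k$ nonzero entries, each at most $\epsilon$ in magnitude. Then
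$$2\widehat A-\widehat AA^{-1}\widehat A=A-\Delta A^{-1}\Delta .$$
The entries of the last term are at most $k\epsilon^2/\lambda$.

Replacing $A^{-1}$ by its empirical version adds an off-diagonal error $\widetilde O(\sqrt{\lambda/T}+\mathcal D(z)/T)$. No spectral gap is needed for this. The residual $\Theta x(t)$ has covariances that decay inversely with the time lag, however slowly $x(t)$ mixes.

Choose $\lambda\asymp1+k\epsilon$. A step followed by thresholding halves $\epsilon$ once $T$ exceeds $\epsilon^{-2}+(k+\mathcal D(z))/\epsilon$, up to logarithms. We iterate from $\epsilon=1$ down to $\epsilon=\alpha$.

## AI USE STATEMENT

An AI system developed the results and wrote this paper.

## REPRODUCIBILITY STATEMENT

Appendix A states the outside results used, Appendix B specifies the algorithms, and Appendices C and D contain the proofs.

## A PRELIMINARIES

**Notation.** The neighborhood of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. Constants in $\lesssim$ and $\asymp$ are universal. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p$ for the $L^p$ norm of a random variable, and $\langle a,b\rangle_\Theta=a^\top\Theta b$. The map $\operatorname{clip}_h$ is projection onto $[-h,h]$, and $\operatorname{sign}(0)=1$. Running time counts real arithmetic operations and evaluations of elementary functions.

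### A.1 Glauber dynamics

Put $\beta_{ij}=-\Theta_{ij}/\Theta_{ii}$, and define the residual $r_i=x_i-\sum_{j\ne i}\beta_{ij}x_j$. An update of $i$ adds to $x_i$ the *jump*
$$J=-r_i+\xi,\qquad \xi\sim\mathcal N(0,1/\Theta_{ii}).$$
Its linear part $I-e_ie_i^\top\Theta/\Theta_{ii}$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_\Theta$. Positive rescaling of the coordinates gives another Glauber trajectory with the same $\theta_{ij}$. If $\Theta$ has unit diagonal, then $\Theta\preceq(k+1)I$.

### A.2 Concentration

**Fact A.1 (Moment inequalities).** *Let $p\ge2$.*

1. *(Burkholder, 1973.) If $M$ is a martingale with no continuous martingale part and $[M]$ is the sum of its squared jumps, then $\|\sup_t|M_t-M_0|\|_p\lesssim p\|[M]^{1/2}\|_p$.*
2. *(Janson, 1997, Chapter 5.) A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_p\lesssim p\|X\|_2$.*

**Fact A.2 (Freedman, 1975).** *Let $X_1,\dots,X_n$ be adapted with $|X_t|\le b$. Write $\mathbb E_t$ for expectation given the history before step $t$, and put $\ell=\log(2n/\eta)$. With probability at least $1-\eta$,*
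$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\lesssim\Big(\ell\sum_t\mathbb E_tX_t^2\Big)^{1/2}+b\ell .$$
*In particular, if $X_t\ge0$, each of $\sum X_t$ and $\sum\mathbb E_tX_t$ is at most twice the other plus $O(b\ell)$.*

This form follows from the usual one by a union bound over dyadic values of the variance.

### A.3 Local tests

**Fact A.3 (Anonymous, 2026, proof of Theorem 1.1).** *Run the local algorithm of that paper with strength parameter $\epsilon$, on any GGM of degree at most $k$ and from any start. It uses time $O(k^2\epsilon^{-2}\log^7(C/\epsilon)\log(d/\delta))$. With probability at least $1-\delta$, it returns no nonedge and returns every edge with $|\theta_{ij}|\ge\epsilon$.*

The cited proof analyzes each pair separately, so weaker edges may be present.

For an ordered pair $(i,j)$, a time window is *accepted* if its updates of $i$ and $j$ form exactly the pattern $(i,i,j)$ or $(i,j,i)$. For length $u$, this has probability $p_{\rm acc}(u)=e^{-2u}u^3/3$. Let $U$ be the second new value of $i$ minus the first, and let $V$ be the jump of $j$.

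Let $g$ be a function of the pattern and of $(U,V)$. Write $F_u(x)$ for its mean from state $x$, given acceptance. Write $F_0(x)$ for its mean when all other coordinates are frozen and the two patterns are equally likely.

**Fact A.4 (Anonymous, 2026, Lemmas C.4–C.7).** *Let $q\ge11$ and $u_{\min}=1/(8kq^2)$. There are explicit lengths $u_1,\dots,u_q\in[u_{\min},1/(8k)]$ and weights with $\sum_a|w_a|<4$ such that, for every measurable $g$ with $|g|\le1/2$ and every $x$,*
$$\Big|\sum_aw_aF_{u_a}(x)-F_0(x)\Big|\le2^{1-q}.$$

Those lemmas are stated for one particular statistic. Their proof expands each pattern separately and uses only that the statistic is a function of $(U,V)$ bounded by $1/2$.

## B ALGORITHM PSEUDOCODE

### B.1 Uniform algorithm

If $\alpha>k^{-4}$, then $k^2\alpha^{-2}\le k^6/\alpha$ and we use Fact A.3 directly. So assume $\alpha\le k^{-4}$. For a large universal constant $C_*$, set
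$$L=\Big(C_*\log\frac d{\alpha\delta}\Big)^{C_*},\qquad T_0=L^{18}\Big(\frac1{\alpha^2}+\frac{k^6}\alpha\Big),$$
$$\epsilon_0=\frac{k\alpha}{L^4},\qquad h_0=\frac1{\alpha\sqrt k},\qquad H=k^3L^{12}.$$
The algorithm begins by finding a set $E_0$ of strong edges. The following objects are computed from the trajectory after that step.

**Windows and scores.** Apply Fact A.4 with $q=\lceil10\log_2(dT_0)\rceil$. Use $W=\lceil T_0/u_{\min}\rceil$ consecutive windows, where window $n$ has length $u_{a_n}$ for an independent uniform index $a_n$. Their endpoints $0=t_0<\dots<t_W$ satisfy $T_0\le t_W\le2q^2T_0$. Define the grids
$$\mathcal H=\{2^ah_0:a\in\mathbb Z_{\ge0},\ 2^ah_0\le2\alpha^{-2}\},\qquad\mathcal B=(\alpha^2/W)\mathbb Z\cap[-4,4].$$
For $h\ge1$, put
$$\omega_h(y)=\min\Big\{1,\frac{1+y^2}{h^2}\Big\},\qquad\widehat S_v(h)=1+\sum_{\text{jumps $J$ of $v$ up to }t_W}\omega_h(J).$$
Call $v$ *active* if $\widehat S_v(1/\alpha)\ge k^2L^8$, and *quiet* otherwise. On a window accepted for $(i,j)$, let
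$$g=\frac{\operatorname{clip}_h(V)}{2h}\cdot\begin{cases}\operatorname{sign}(U),&\text{pattern }(i,i,j),\\ \operatorname{sign}(U-bV),&\text{pattern }(i,j,i).\end{cases}$$
Writing $g_n$ for its value in window $n$, define the score
$$G_{ij}(b,h)=\frac1k\sum_{n\text{ accepted}}\frac{q\,w_{a_n}\,g_n}{p_{\rm acc}(u_{a_n})}.$$

**Blocks and rows.** Put $\Lambda=12\log(2d)$. For each target $i$, form $\lfloor T_0/(2k^2L)\rfloor$ consecutive blocks, starting from time zero.

To form a block, scan consecutive intervals of length $1/k$ until one contains exactly two updates of $i$ and no update of an $E_0$-neighbor of $i$. This is the *reference interval*, and its first $i$-update is row $0$. Row $1$ is the first $i$-update at least $\Lambda$ after the interval ends. For $2\le t\le k^2$, row $t$ is the first $i$-update at least $\Lambda$ after row $t-1$.

At row $t$, let $y_t$ be the new value of $x_i$ and let $X_t=x_{-i}$. Write $\nabla X_t=X_t-X_{t-1}$, and similarly for other sequences. Within each block, define
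$$f_t^{v,h}=\sum_{s=1}^t\operatorname{clip}_h(\nabla X_{s,v}),\qquad Y_t=\sum_{s=1}^t\operatorname{clip}_{kL}\big(\nabla y_s-\widehat\beta_i^\top\nabla X_s\big),$$
where $\widehat\beta_i$ is the pilot from Step 4 below. Sums without limits run over rows $1,\dots,k^2$ of all blocks. There are $R\asymp T_0/L$ such rows.

**Signs.** For $j\ne i$, put $\zeta_t=f_t^{j,h_0}$. Let $\mathcal C$ consist of the following sequences $f$, each with a budget $B_f$:

- $f^{v,h}$ for $v\notin\{i,j\}$ and $h\in\mathcal H$, with budget $hk^2\sqrt{LH}$;
- for each block and each $1\le s\le k^2$, the indicator of rows $s,\dots,k^2$ of that block, with budget $k$.

Process the $R$ rows in time order. Let $\widetilde f_t=f_t/(2B_f)$ as long as the sum of squares of $f$, including the current row, is at most $B_f^2$. Afterwards let $\widetilde f_t=0$. Start with $K^{f,\pm}=1$. At each row, set
$$\pi_t=\frac1{2|\mathcal C|}\sum_{f\in\mathcal C}(K^{f,+}-K^{f,-})\widetilde f_t,\qquad\chi_t=\operatorname{sign}(\zeta_t-\pi_t),$$
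and then multiply each $K^{f,\pm}$ by $1\pm\chi_t\widetilde f_t$.

**Algorithm 1: Uniform structure learning**

1. Divide an initial period of length $kL^2$ into intervals of length $1/(10k)$. For each $v$, take the first $\lceil L\rceil$ intervals with exactly two updates of $v$. Divide coordinate $v$ by the median absolute difference between the two new values.
2. Run Fact A.3 on fresh data, with strength $\epsilon_0$ and failure probability $\delta/2$. Call the result $E_0$, and reset time to zero.
3. For each pair outside $E_0$ with an active endpoint, declare an edge if
$$|G_{ij}(0,1/\alpha)|+|G_{ji}(0,1/\alpha)|>L^{-2}\big(\widehat S_i(1/\alpha)+\widehat S_j(1/\alpha)\big).$$
Let $E_1$ consist of these edges and $E_0$.
4. Let $h_v$ be the smallest $h\in\mathcal H$ with $\widehat S_v(h)\le H$. For quiet $i$ and $\{i,v\}\in E_1$, let $\widehat\beta_{iv}$ minimize $|G_{iv}(b,h)|$ over $b\in\mathcal B$, where $h=h_v$ if $h_v>h_0$ and $h=1$ otherwise. Set all other $\widehat\beta_{iv}$ to zero.
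5. Return $E_1$ together with the pairs $i<j$ of quiet vertices for which $|\sum\chi_tY_t/\sum\chi_t\zeta_t|>\alpha/8$.

The algorithm reports failure if a quantity it needs is undefined or is unavailable by time $t_W$. Its total observation time is $\widetilde O(T_0)$. All grids and families have polynomial size, so it runs in polynomial time.

### B.2 Resolvent algorithm

Here we write the observation interval as $[0,3T]$.

**Algorithm 2: Resolvent structure learning**

1. Let $\widehat s_j^2$ be the sum of the squared jumps of $j$ in $(T,2T]$, divided by $2T$. Put $\widetilde x_j=x_j/\widehat s_j$ and $\widehat\Theta=I$.
2. For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge\alpha$:
   - Set $\lambda=\max\{1,64k\epsilon\}$, $\widehat A=\widehat\Theta+\lambda I$, and
   $$\widehat C_\lambda=\frac1{2T}\int_T^{2T}\!\!\int_0^T\lambda e^{-\lambda u}\big(\widetilde x(t+u)-\widetilde x(t)\big)\big(\widetilde x(t+u)-\widetilde x(t)\big)^\top du\,dt .$$
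   - Compute $\Xi=2\widehat A-\widehat A\widehat C_\lambda\widehat A$. For $i\ne j$, set $\widehat\Theta_{ij}=\Xi_{ij}\mathbf 1\{|\Xi_{ij}|>\epsilon/4\}$.
3. Return the off-diagonal support of $\widehat\Theta$.

The trajectory is piecewise constant, so each integral is a closed-form sum over pairs of intervals between updates. The running time is therefore polynomial.

## C PROOF OF THE UNIFORM GUARANTEE

Put $\ell=\log(dT_0/\delta)$. All union bounds below involve $\operatorname{poly}(dT_0)$ events. "With high probability" means that each event fails with probability at most $(\delta/(dT_0))^C$, for a sufficiently large constant $C$. We choose $C_*$ last, so that $L$ exceeds each of the finitely many expressions $C\ell^C$ that arise. Implied constants do not depend on $C_*$.

In Step 1, an interval is usable for $v$ with probability $\gtrsim k^{-2}$. Hence enough usable intervals exist with high probability. Given the past and the clock of $v$, no neighbor updates in such an interval with probability at least $0.9$. In that case the difference of the two values is $\mathcal N(0,2/\Theta_{vv})$.

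Thus the absolute difference times $\sqrt{\Theta_{vv}}$ is below $1/2$ with conditional probability at most $0.4$, and the same bound holds for exceeding $2$. By Fact A.2, after rescaling by the medians,
$$\tfrac14\le\Theta_{vv}\le4,\qquad\tfrac14|\theta_{ij}|\le|\beta_{ij}|\le4|\theta_{ij}| .$$
From now on we condition on the history of Steps 1 and 2, and assume that both succeeded.

### C.1 Jump sizes

We use three elementary properties of $\omega_h$:

- $\omega_h(ay+a'y')\lesssim\omega_h(y)+\omega_h(y')$ for bounded $a,a'$;
- $\mathbb E\,\omega_h(y+\xi)\asymp\omega_h(y)$ for an update noise $\xi$;
- $\omega_{h'}\le\omega_h\le(h'/h)^2\omega_{h'}$ for $h\le h'$.

Put $\nu_{ij}=-r_j-\beta_{ji}r_i$, and define
$$S_v(h)=1+\frac1k\sum_{n=0}^W\omega_h(r_v(t_n)),\qquad S_{ij}(h)=1+\frac1k\sum_{n=0}^{W-1}\omega_h(\nu_{ij}(t_n)).$$
The definition of $\nu_{ij}$ and the identity $\nu_{ij}-\beta_{ji}\nu_{ji}=-(1-\theta_{ij}^2)r_j$ give
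$$S_j\lesssim S_{ij}+S_i,\qquad\text{and}\qquad S_i+S_j\lesssim S_{ij}+S_{ji}\ \text{ if }|\theta_{ij}|\le\tfrac12.\tag{1}$$
In the next two lemmas, $h$ ranges over $\mathcal H\cup\{1,\alpha^{-1},\alpha^{-2}\}$.

**Lemma C.1 (Comparison of jump sizes).** *With high probability, $S_v(h)/L\le\widehat S_v(h)\le LS_v(h)$ for all $v$ and $h$. Moreover, $S_v(\alpha^{-2})\le kL\,S_i(\alpha^{-1})$ for every edge $\{i,v\}$.*

*Proof.* Write one window as $[0,u]$, and condition on its starting state and length. For $s\le u$, no vertex of $N[v]$ updates in $(s,u]$ with probability at least $e^{-1/4}$. Hence
$$\mathbb E\,\omega_h(r_v(s))\le2\,\mathbb E\,\omega_h(r_v(u)).\tag{2}$$
The contribution of the window to $\widehat S_v$ therefore has mean
$$\int_0^u\mathbb E\,\omega_h(-r_v(s)+\xi)\,ds\lesssim k^{-1}\,\mathbb E\,\omega_h(r_v(u)).$$
With high probability no contribution exceeds $C\ell$. Apply Fact A.2 to the contributions truncated at this level, and then to $\omega_h(r_v(t_n))$. This gives $\widehat S_v\lesssim S_v+\ell^2$.

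Conversely, with probability $\gtrsim u_{\min}$ the window contains exactly one update in $N[v]$, and that update is at $v$. So the contribution, truncated at one, has mean $\gtrsim u_{\min}\omega_h(r_v(0))$. Fact A.2 gives $S_v\lesssim q^2(\widehat S_v+\ell)$. Since $S_v,\widehat S_v\ge1$, the first claim follows.

Now let $\{i,v\}$ be an edge. With probability $\gtrsim u_{\min}$, the window contains exactly one update in $N[i]\cup N[v]$, and it is at $v$. Then $r_i(u)=r_i(0)-\beta_{iv}J$, where $J=-r_v(0)+\xi$. As $|\beta_{iv}|\ge\alpha/4$, we have $\omega_{\alpha^{-2}}(J)\lesssim\omega_{\alpha^{-1}}(\beta_{iv}J)$. Consequently
$$\omega_{\alpha^{-2}}(r_v(0))\lesssim\omega_{\alpha^{-1}}(r_i(0))+u_{\min}^{-1}\,\mathbb E\,\omega_{\alpha^{-1}}(r_i(u)).$$
Sum over the windows and apply Fact A.2. □

### C.2 Scores and the pilot

**Lemma C.2 (Score bounds).** *With high probability, the following holds for all $i\ne j$, $b\in\mathcal B$ and $h$. Put $\Delta=\beta_{ij}-b$ and $\overline G_{ij}=k^{-1}\sum_{n<W}F_0(x(t_n))$. Then*
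$$|G_{ij}(b,h)-\overline G_{ij}|\le L\big(k\sqrt{S_i(h)+S_j(h)}+k^2\big),\tag{3}$$
$$\min\{1,|\Delta|h\}\,(S_{ij}(h)-1)\lesssim|\overline G_{ij}|\lesssim\frac1k\sum_{n<W}\min\{1,|\Delta|(1+|\nu_{ij}(t_n)|)\}.\tag{4}$$

*Proof.* **The frozen experiment.** Let $\xi$ be the noise of the last $i$-update before the $j$-update. Let $\xi'$ be the noise of the $j$-update, and $\xi''$ that of the other $i$-update. Put $Z=\xi''-\xi$ and $\nu=\nu_{ij}(x)$.

In both patterns, $V=\nu+\beta_{ji}\xi+\xi'$. Also $U=-Z$ for $(i,i,j)$ and $U=Z+\beta_{ij}V$ for $(i,j,i)$. Thus
$$F_0(x)=\frac1{4h}\,\mathbb E\Big[\operatorname{clip}_h(V)\big(\operatorname{sign}(Z+\Delta V)-\operatorname{sign}Z\big)\Big].$$
The integrand is zero or has the sign of $\Delta$. Given $\xi$ and $\xi'$, the two signs differ with probability $\lesssim\min\{1,|\Delta V|\}$. This proves the upper bound in (4).

If $|\xi|\le1$, that probability is also $\gtrsim\min\{1,|\Delta V|\}$. The event $\{|\xi|\le1,\ \xi'\operatorname{sign}\nu\ge5\}$ has constant probability and implies $|V|\ge1+|\nu|$. Therefore
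$$|F_0(x)|\gtrsim\min\Big\{1,\frac{1+|\nu|}h\Big\}\min\{1,|\Delta|(1+|\nu|)\}\ge\min\{1,|\Delta|h\}\,\omega_h(\nu).$$
All the terms of $\overline G_{ij}$ have the same sign, so the lower bound follows.

**Fluctuations.** Fix an accepted pattern with times $s_1,s_2,s_3$ and noises $\xi_1,\xi_2,\xi_3$. Let $x^0$ use the same other clocks and noises, but skip the updates of $i$ and $j$. Let $r^0$ denote its residuals.

A shared update projects $x-x^0$, so it does not increase $\|x-x^0\|_\Theta$. A skipped jump $J$ increases this norm by at most $2|J|$. Also $|r_v-r_v^0|\le2\|x-x^0\|_\Theta$. Induction over the three updates gives
$$|V|\lesssim\sum_{a=1}^3\big(|r_i^0(s_a)|+|r_j^0(s_a)|+|\xi_a|\big).$$
The process $x^0$ is independent of the clocks of $i$ and $j$, and it satisfies (2). It equals $x$ when those two clocks are silent, which has probability at least $e^{-1/4}$. Since $g^2\le\omega_h(V)$,
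$$\mathbb E[g^2\mid\text{acceptance}]\lesssim\mathbb E\big[\omega_h(r_i(u))+\omega_h(r_j(u))\big],$$
where the right side is not conditioned on acceptance.

We have $1/p_{\rm acc}(u_a)\lesssim k^3q^6$. So each window contributes $O(k^2q^7)$ to $G_{ij}$. By the last display and Fact A.2, the conditional second moments sum to $O(k^2q^8(S_i+S_j+\ell))$. By Fact A.4, the conditional means sum to $\overline G_{ij}$ up to an error $W2^{1-q}\le1$. Another application of Fact A.2 proves (3). □

The next two lemmas hold on the events of Lemmas C.1 and C.2.

**Lemma C.3 (Active vertices).** *Step 3 decides every pair it examines correctly.*

*Proof.* Put $\widehat S=\widehat S_i(1/\alpha)+\widehat S_j(1/\alpha)\ge k^2L^8$. The error (3) is at most $2\widehat SL^{-5/2}$. On a nonedge, $\overline G_{ij}=\overline G_{ji}=0$.

An edge outside $E_0$ has $|\theta_{ij}|<\epsilon_0\le1/2$ and $|\beta_{ij}|,|\beta_{ji}|\ge\alpha/4$. By (1), (4) and Lemma C.1, $|\overline G_{ij}|+|\overline G_{ji}|\gtrsim\widehat S/L$. The threshold $\widehat S/L^2$ separates the two cases. □

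**Lemma C.4 (Pilot accuracy).** *Every quiet vertex $v$ has $h_v=h_0$. If $i$ is quiet, then $\Delta_v=\beta_{iv}-\widehat\beta_{iv}$ vanishes outside $N(i)$. For $v\in N(i)$, the scale $h_v$ exists and $|\Delta_v|h_v\le\sqrt k$.*

*Proof.* A quiet $v$ has $\widehat S_v(h_0)\le k\widehat S_v(1/\alpha)\le H$. The support claim holds because $E_1$ contains only edges. For quiet $i$ and $v\in N(i)$, Lemma C.1 gives
$$S_i(h)\le k^3L^9\quad(h\ge h_0),\qquad S_v(\alpha^{-2})\le k^3L^{10}.\tag{5}$$
Hence $\widehat S_v(\alpha^{-2})\le H$, and $h_v$ exists.

If $\{i,v\}\notin E_1$, then $v$ is quiet by Lemma C.3. So $h_v=h_0$ and $|\Delta_v|\le4\epsilon_0\le k\alpha$, as required.

Suppose $\{i,v\}\in E_1$, and let $h$ be the scale used in Step 4.

- If $h=h_v>h_0$, minimality gives $\widehat S_v(h)\ge H/4$, and so $S_v(h)\ge k^3L^{11}/4$. By (1) and (5), $S_{iv}(h)\gtrsim S_i(h)+S_v(h)$.
- If $h=1$, then $S_{iv}$, $S_i$ and $S_v$ are all $\asymp W/k\ge T_0$.

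At the point of $\mathcal B$ nearest to $\beta_{iv}$, each summand on the right of (4) is at most $2/W+\omega_{\alpha^{-2}}(\nu_{iv}(t_n))$. By (5), $|\overline G_{iv}|\lesssim k^3L^{10}$ at that point. Comparing it with the minimizer, (3) and (4) give
$$\min\{1,|\Delta_v|h\}\lesssim\frac{Lk}{\sqrt{S_{iv}(h)}}+\frac{k^3L^{10}}{S_{iv}(h)} .$$
In the first case the right side is $O(1/L)$, so $|\Delta_v|h_v\le1$. In the second it is $O(k\alpha/L)$, so $|\Delta_v|h_0\le\sqrt k$. □

### C.3 Balanced signs

**Lemma C.5 (Balancing).** *On every trajectory,*
$$\sum\chi_t\zeta_t\ge\sum|\zeta_t-\pi_t|-1 .$$
*Moreover, $|\sum\chi_tf_t|\le LB_f$ for each $f\in\mathcal C$ with $\sum f_t^2\le B_f^2$.*

*Proof.* The numbers $K^{f,\pm}$ stay positive because $|\widetilde f_t|\le1/2$. Their average starts at one and changes by $\chi_t\pi_t$ at row $t$. Its final value $\overline K$ therefore satisfies
$$\sum\chi_t\zeta_t=\sum|\zeta_t-\pi_t|+\overline K-1 .$$
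This proves the first claim. It also gives $\overline K\le1+\sum|\zeta_t|\le1+Rk^2h_0$.

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\sum\widetilde f_t^2\le1/4$,
$$\pm\sum\chi_t\widetilde f_t\le\tfrac14+\log K^{f,\pm}\le\tfrac14+\log(2|\mathcal C|\overline K)\lesssim\ell .$$
Multiplying by $2B_f$ proves the second claim. □

**Lemma C.6 (Noise private to one coordinate).** *Let $\tau_0$ be a finite stopping time, and let $\tau$ be the first update of $i$ after $\tau_0+\Lambda$. Let $j\ne i$, and let $\pi$ be any function of $x_{-j}(\tau-)$ and the history up to $\tau_0$. Given that history,*
$$\mathbb E\min\{1,|x_j(\tau-)-\pi|\}\gtrsim1 .$$

*Proof.* Rescale to $\Theta_{vv}=1$, which changes $x_j$ by a factor of at most two. Condition on $\tau$.

We construct a perturbation $\psi$ of the trajectory, depending only on the clocks. It runs backward in time from $\tau$, starts at $\psi=e_j$, and changes in coordinate $v$ only at updates of $v$.

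In forward time, the noise of a $v$-update equals $(\Theta x)_v$ just after that update. So the perturbation shifts this noise by $(\Theta\psi)_v$, evaluated just before the backward step. Let $Q$ be the sum of the squared shifts over $(\tau_0,\tau)$. Every clock has rate at most one on this interval. Writing $s$ for backward time,
$$\mathbb EQ\le\int\mathbb E\|\Theta\psi(s)\|^2\,ds .$$

We keep $\psi_i=0$ throughout. Put $\Omega=(I+\Theta)_{-i,-i}$ and $\mathcal E=\psi^\top\Omega\psi$. For $s\le\Lambda/2$, at each update of $v\ne i$, subtract $(\Omega\psi)_v/2$ from $\psi_v$. This lowers $\mathcal E$ by $(\Omega\psi)_v^2/2$. Since $\Omega\succeq I$,
$$\frac d{ds}\mathbb E\,\mathcal E=-\tfrac12\mathbb E\|\Omega\psi\|^2\le-\tfrac12\mathbb E\,\mathcal E,\qquad\mathcal E(0)=2 .$$
Also $(\Theta\psi)_i^2\le\psi^\top\Theta\psi\le\|\Omega\psi\|^2$, and hence $\|\Theta\psi\|^2\le2\|\Omega\psi\|^2$. This phase contributes at most $8$ to $\mathbb EQ$, and it ends with $\mathbb E\|\psi\|^2\le2e^{-\Lambda/4}$.

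For $s>\Lambda/2$, set $\psi_v=0$ at each update of $v$. Then $\mathbb E\|\psi\|^2$ decays at rate one. Since $\Theta\preceq dI$, this phase contributes at most $2d^2e^{-\Lambda/4}\le1$. The perturbation has vanished on reaching $\tau_0$, except with probability $de^{-\Lambda/2}\le1/4$. By Markov's inequality, with probability at least $1/2$ it has vanished and $Q\le36$.

Fix such clocks. The state $x(\tau-)$ is an affine function of the standard Gaussian noises in $(\tau_0,\tau)$, and a shift of norm $\sqrt Q$ moves it by exactly $e_j$. Decomposing the noise along this shift gives
$$x(\tau-)=x^\perp+Q^{-1/2}Z\,e_j,$$
where $Z\sim\mathcal N(0,1)$ is independent of $x^\perp$. Under this conditioning $\pi$ depends only on $x^\perp$. Since $Q^{-1/2}\ge1/6$, the claim follows. □

### C.4 Concentration and graph recovery

*Proof of Theorem 1.1.* Define the rows and signs for all ordered pairs on the indefinitely continued trajectory. They do not depend on Steps 3 and 4, so the events below can simply be intersected with the earlier ones.

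A scanned interval is a reference interval with probability $\gtrsim k^{-2}$. By Poisson and Gaussian tail bounds, the following hold with high probability:

- Every block lasts at most $2k^2L$, so all blocks end by $T_0$.
- Each coordinate updates at most $L$ times between consecutive rows of a block.
- Each reference interval contains at most $L$ updates of neighbors of the target.
- All noises up to time $t_W$ have magnitude at most $L/4$.

By Lemma C.3, it remains to treat quiet $i,j$ with $\{i,j\}\notin E_1$. For $v\in N(i)\cup\{j\}$, each $\nabla X_{s,v}$ is a sum of at most $L$ jumps. Hence
$$\sum_s\min\{1,(\nabla X_{s,v}/h_v)^2\}\le L\widehat S_v(h_v)\le LH.\tag{6}$$

**The denominator.** By (6), $\nabla X_{t,j}$ is clipped on at most $LH$ rows. On every other row, $\zeta_t-\pi_t=X_{t,j}-\pi_t'$, where $\pi_t'=\pi_t+X_{t-1,j}-\zeta_{t-1}$ and $\zeta_0=0$. Lemma C.6 applies to $\pi_t'$ at every row. Fact A.2 and Lemma C.5 give
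$$\sum\chi_t\zeta_t\ge cR-C\ell-LH\gtrsim R.\tag{7}$$

**Clipping errors.** Put $P_s=\sum_{v\in N(i)}\Delta_v\operatorname{clip}_{h_v}(\nabla X_{s,v})$, and define $\varepsilon_s$ by
$$\operatorname{clip}_{kL}\big(\nabla y_s-\widehat\beta_i^\top\nabla X_s\big)=\nabla\xi_s+P_s+\varepsilon_s .$$
Lemma C.4, Cauchy–Schwarz and (6) give $\sum P_s^2\le k^3LH$.

We have $\varepsilon_s=0$ unless $|P_s|>kL/2$ or $|\nabla X_{s,v}|>h_v$ for some $v\in N(i)$. There are at most $2kLH$ such rows, and on each of them $|\varepsilon_s|\le2kL+|P_s|$. By Cauchy–Schwarz again,
$$\sum|\varepsilon_s|\lesssim k^2L^2H=k^5L^{14}.\tag{8}$$
Since $\widehat\beta_{ij}=0$ and $h_j=h_0$, within each block
$$Y_t-\beta_{ij}\zeta_t=\sum_{s=1}^t\varepsilon_s+\sum_{v\in N(i)\setminus\{j\}}\Delta_vf_t^{v,h_v}+\xi_t-\xi_0.\tag{9}$$
We multiply (9) by $\chi_t$, sum over all rows, and bound the four terms.

**The first three terms.** By Lemma C.5, the signs over any final segment of a block sum to at most $kL$ in magnitude. Exchanging the sums and using (8), the first term contributes $O(k^6L^{15})$.

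By (6) and Cauchy–Schwarz, $\sum(f_t^{v,h_v})^2\le k^4h_v^2LH$. So these sequences stay within their budgets. By Lemmas C.4 and C.5, the second term contributes at most $k\cdot\sqrt k\cdot Lk^2\sqrt{LH}\le k^5L^8$.

Each $\chi_t$ is determined before $\xi_t$ is drawn. So $\sum\chi_t\xi_t$ is centered Gaussian with variance at most $4R$, and its magnitude is at most $L\sqrt R$ with high probability.

**The reference noises.** Condition on all clocks, and on all new values up to the last row except those at the reference rows of $i$. This fixes the signs, since they depend only on the clocks and $x_{-i}$.

The joint density of the new values has one Gaussian factor for each update. A reference value appears only in its own factor and in the factors of the neighbor updates that precede the next $i$-update. No factor contains two reference values. Hence the reference noises are conditionally independent.

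For one block, let those neighbor updates have labels $v_a$ and noises $\xi^{(a)}$. The numbers $\rho_a=\xi^{(a)}+\beta_{v_ai}\xi_0$ are fixed by the conditioning. The conditional density of $\xi_0$ is proportional to
$$\exp\Big(-\tfrac12\Theta_{ii}\xi_0^2-\tfrac12\sum_a\Theta_{v_av_a}(\rho_a-\beta_{v_ai}\xi_0)^2\Big).$$
This Gaussian has variance at most $4$ and mean $O(\sum_a|\beta_{v_ai}\rho_a|)$. No $v_a$ is an $E_0$-neighbor of $i$, so $|\beta_{v_ai}|\le4\epsilon_0$. On the events listed above, the mean is $O(\epsilon_0L^2)$.

There are $R/k^2$ blocks, and each reference noise is multiplied by a sum of signs of magnitude at most $kL$. With high probability, the fourth term therefore contributes
$$O\Big(L^2\sqrt R+\frac R{k^2}\cdot kL\cdot\epsilon_0L^2\Big)=O\big(L^2\sqrt R+R\alpha/L\big).$$

**Conclusion.** Combine these bounds with (7) and $R\asymp L^{17}(\alpha^{-2}+k^6/\alpha)$:
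$$\left|\frac{\sum\chi_tY_t}{\sum\chi_t\zeta_t}-\beta_{ij}\right|\lesssim\frac{k^6L^{15}}R+\frac{L^2}{\sqrt R}+\frac\alpha L\lesssim\frac\alpha L .$$
For large $C_*$ the error is below $\alpha/8$. Edges have $|\beta_{ij}|\ge\alpha/4$, so Step 5 is correct. The total failure probability is at most $\delta$. □

## D PROOF OF THE RESOLVENT GUARANTEE

Algorithm 2 is invariant under positive rescaling, so take $\Theta_{jj}=1$ and $r=\Theta x$. Write $\mathcal D=\mathcal D(z)$, assume $T\ge64k+\mathcal D$, and put
$$\eta_\lambda=\sqrt{\lambda/T}+\mathcal D/T .$$
We write $X\prec a$ if $\|X\|_p\le(Cp\log(dT))^Ca$ for all $p\ge2$, with $C$ universal. By the inequalities of Minkowski and Hölder, such bounds can be added, integrated and multiplied. They also pass to maxima of $\operatorname{poly}(dT)$ variables, by using the moment of order $p+\log(dT)$.

### D.1 Residuals forget their past

Let $K_{s,t}$ be the product of the linear parts of the updates in $(s,t]$. Its adjoint $K_{s,t}^*$ for $\langle\cdot,\cdot\rangle_\Theta$ is the same product in reverse order. Both have the law of $K_{0,t-s}$.

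Let $\mathcal A=\{e^{-s\Theta}e_i:s\ge0,\ 1\le i\le d\}$. Every $a\in\mathcal A$ has $\|a\|\le1$ and $\|a\|_\Theta\le1$. The next proof uses a potential of the kind familiar from randomized coordinate descent (Nesterov, 2012).

**Lemma D.1 (Decay without a gap).** *For $a\in\mathcal A$ and $t\ge0$,*
$$\|K_{0,t}a\|_\Theta^2\prec\frac1{1+t},\qquad\langle a,K_{0,t}z\rangle_\Theta\prec\sqrt{\frac{\mathcal D}{1+t}} .$$

*Proof.* Put $a_s=K_{0,s}a$. An update of $v$ subtracts $\rho=(\Theta a_{s-})_v$ from coordinate $v$ and lowers $\|a_s\|_\Theta^2$ by $\rho^2$. In particular, the sum of $\rho^2$ over all updates is at most one. Define
$$\Psi_s=\|a_s\|^2+\|a_s\|_\Theta^2+2\int_0^s\|a_u\|_\Theta^2\,du .$$
Its jump at this update is $-2(a_{s-})_v\rho$. Summed over $v$, these jumps cancel the derivative of the integral. Thus $\Psi$ is a martingale, and it is bounded on $[0,t]$ because $\Theta\succ0$.

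With $\Psi^*=\sup_{s\le t}\Psi_s$, we have $[\Psi]_t\le4\Psi^*$. Fact A.1 gives $\|\Psi^*\|_p\le2+Cp\|\Psi^*\|_p^{1/2}$, so $\|\Psi^*\|_p\lesssim p^2$. Since $\|a_s\|_\Theta$ is nonincreasing, $(1+2t)\|a_t\|_\Theta^2\le\Psi_t$. This proves the first bound.

By reversal, $\langle a,K_{0,t}z\rangle_\Theta$ has the law of $M_t$, where $M_s=a_s^\top\Theta e^{-(t-s)\Theta}z$. The drift of $a_s$ is $-\Theta a_s$, so $M$ is a martingale. We have $M_0^2\le\mathcal D/(1+t)$, and a squared jump at time $s$ is at most $\rho^2\mathcal D/(1+t-s)$. Splitting at $t/2$,
$$[M]_t\le\frac{2\mathcal D}{1+t}+\mathcal D\|a_{t/2}\|_\Theta^2\prec\frac{\mathcal D}{1+t}.$$
Fact A.1 gives the second bound. □

**Lemma D.2 (Time averages).** *Let $a,b\in\mathcal A$. Then $a^\top r(t)\prec1$ for $t\ge T$. For $t_0\in[T,2T]$,*
$$\frac1T\int_{t_0}^{t_0+T}(a^\top r(t))(b^\top r(t))\,dt-a^\top\Theta b\prec\eta_1 .$$

*Proof.* Condition on the clocks. The trajectory is then Gaussian with mean $K_{0,t}z$. Each update preserves $\mathcal N(0,\Theta^{-1})$, so the covariance of $x(t)$ is $\Theta^{-1}-K_{0,t}\Theta^{-1}K_{0,t}^\top$. For $s\le t$ it follows that
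$$\operatorname{Cov}\big(a^\top r(t),b^\top r(s)\mid\text{clocks}\big)=\langle a,K_{s,t}b\rangle_\Theta-\langle K_{0,t}^*a,K_{0,s}^*b\rangle_\Theta .$$
With $m=(s+t)/2$, the first term is at most $\|K_{m,t}^*a\|_\Theta\|K_{s,m}b\|_\Theta\prec1/(1+t-s)$ in magnitude. For $s\ge T$, the second term is $\prec1/T$, and the conditional means are $\prec\sqrt{\mathcal D/T}\le1$. This proves the first claim. It also shows that the conditional mean of the time average differs from $a^\top\Theta b$ by $\prec(1+\mathcal D)/T$.

By Wick's formula, the conditional covariance of the integrand at times $s$ and $t$ is a sum of six terms. Two are products of two covariances between these times. Four are products of one such covariance and two means. Hence the conditional variance of the average is
$$\prec\frac1{T^2}\iint\Big(\frac1{(1+|t-s|)^2}+\frac1{1+|t-s|}\Big)\,ds\,dt\prec\frac1T .$$
Given the clocks, the average is a quadratic polynomial in the noises. Apply Fact A.1(2) conditionally, and then integrate over the clocks. □

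We record two consequences. First,
$$\text{the largest residual or jump magnitude during }[T,3T]\text{ is }\prec1.\tag{10}$$
Indeed, every value of $r$ in this period occurs just before an update or at time $3T$. The expected sum of $|r_v|^p$ just before the updates is $d\int_T^{3T}\mathbb E|r_v(t)|^p\,dt$, and the noises are bounded in the same way. Taking $p\ge\log(dT)$ gives (10).

Second, the sum of the squared jumps of $j$ has compensator $\int(1+r_j^2)\,dt$. By (10), their difference over $(T,2T]$ is a martingale with quadratic variation $\prec T$. Fact A.1 and Lemma D.2 give
$$\widehat s_j^2-1\prec\eta_1.\tag{11}$$

### D.2 The empirical resolvent

Let $C_\lambda$ be the matrix $\widehat C_\lambda$ computed with $x$ in place of $\widetilde x$.

**Lemma D.3 (Resolvent error).** *Let $1\le\lambda\le T$ and $Z=C_\lambda-(\Theta+\lambda I)^{-1}$. For $f\in\{\Theta e_i,\lambda e_i\}$ and $g\in\{\Theta e_j,\lambda e_j\}$,*
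$$f^\top Zg\prec\eta_\lambda ,$$
*except in the diagonal case $f=g=\lambda e_i$, where the bound is $\lambda\eta_\lambda$.*

*Proof.* Exclude the diagonal case for now. Fix $0<u\le T$, and put
$$\kappa=1+\lambda u,\qquad\Phi=\int_0^ue^{-s\Theta}ds,\qquad Y_t=x(t+u)-x(t),\qquad F_t=(f^\top Y_t)(g^\top Y_t).$$
The process $M(t)=x(t)+\int_0^tr(s)\,ds$ is a martingale. Its coordinates are orthogonal, with predictable variations $(1+r_v^2)\,dt$. Variation of constants gives
$$Y_t=-\Phi r(t)+\int_0^ue^{-(u-s)\Theta}\,dM(t+s).$$
Put $c_v(s)=(e^{-s\Theta}f)_v(e^{-s\Theta}g)_v$ and
$$P_t=(f^\top\Phi r(t))(g^\top\Phi r(t))+\int_0^u\sum_vc_v(u-s)\big(1+r_v(t+s)^2\big)\,ds .$$
By the martingale isometry, $F_t-P_t$ has mean zero given the history up to $t$. It is determined by time $t+u$.

**The average of $P_t$.** The vector $\Phi f$ is either $e_i-e^{-u\Theta}e_i$ or $\lambda\int_0^ue^{-s\Theta}e_i\,ds$. So it is a signed mixture of elements of $\mathcal A$, of total mass at most $2\kappa$.

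Write $e^{-s\Theta}f=f_0+f_1(s)$, with $f_0=\lambda e_i$ for the choice $f=\lambda e_i$ and $f_0=0$ for the other choice. We have
$$\int_0^\infty\Theta^2e^{-2s\Theta}ds=\tfrac12\Theta,\qquad0\preceq\Theta e^{-s\Theta}\preceq\Theta,\qquad(I-e^{-s\Theta})^2\preceq I-e^{-s\Theta}\preceq s\Theta .$$
The entries of a positive semidefinite matrix are bounded in magnitude by its largest diagonal entry. Hence $\int_0^u\|f_1\|^2\,ds\le\kappa^2$, and $\|f_1(s)\|_\infty\le\kappa$ for $s\le u$. The same holds for $g$, and $f_0,g_0$ have disjoint supports. Therefore
$$\int_0^u\sum_v|c_v(s)|\,ds\le\kappa^2+2\lambda u\kappa\le3\kappa^2.\tag{12}$$
Also $\Phi\Theta\Phi+2\int_0^ue^{-2s\Theta}ds=2\Phi$. Lemma D.2 now yields
$$P_t\prec\kappa^2,\qquad\frac1T\int_T^{2T}P_t\,dt-2f^\top\Phi g\prec\kappa^2\eta_1.\tag{13}$$

**The average of $F_t-P_t$.** Take any grid in $[T,2T]$ with spacing $\kappa/\lambda\ge u$. It has at most $2\lambda T$ points, and along it $F_t-P_t$ is a martingale difference sequence.

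By (10), $(\Theta Y_t)_i=r_i(t+u)-r_i(t)\prec1$. Each coordinate updates $\prec\kappa$ times in $(t,t+u]$, so $(Y_t)_i\prec\kappa$. Thus $F_t\prec\lambda\kappa$, unless $f=\lambda e_i$ and $g=\lambda e_j$.

In that remaining case, $F_t\prec\lambda^2\kappa^2$, and $F_t=0$ unless both $i$ and $j$ update in $(t,t+u]$. Since $i\ne j$, the number of such grid points is binomial with mean at most $2\lambda Tu^2$. It is therefore $\prec1+\lambda Tu^2\le2\kappa^2T/\lambda$.

In every case, the sum of $(F_t-P_t)^2$ over the grid is $\prec\kappa^6\lambda^3T$. Apply Fact A.1 and integrate over the offset of the grid:
$$\frac1T\int_T^{2T}(F_t-P_t)\,dt\prec\frac\kappa{\lambda T}\cdot\kappa^3\sqrt{\lambda^3T}=\kappa^4\sqrt{\lambda/T}.\tag{14}$$

In the diagonal case, (12) gains a term $\lambda^2u\le\lambda\kappa$, and the bound $F_t\prec\lambda^2\kappa^2$ holds at every grid point. So (13) and (14) hold with an extra factor $\lambda$.

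**Averaging over $u$.** We have $\int_0^\infty\lambda e^{-\lambda u}\kappa^4\,du=O(1)$ and $\int_0^\infty\lambda e^{-\lambda u}\Phi\,du=(\Theta+\lambda I)^{-1}$. Since $|f^\top\Phi g|\le\lambda\kappa$, the omitted range $u>T$ contributes at most $\lambda(2+\lambda T)e^{-\lambda T}\lesssim1/T$. Integrating (13) and (14) completes the proof. □

### D.3 Iteration and graph recovery

*Proof of Theorem 1.2.* For every pair $(\epsilon,\lambda)$ used by Algorithm 2,
$$\frac{\eta_\lambda}\epsilon\le\frac1{\alpha\sqrt T}+\sqrt{\frac{64k}{\alpha T}}+\frac{\mathcal D}{\alpha T}.$$
Fix a small constant $c_0$. Suppose that $T$ exceeds $\alpha^{-2}+(k+\mathcal D)/\alpha$ by a sufficiently large polylogarithmic factor. Apply Markov's inequality with $p\asymp\log(dT/\delta)$ to (11) and Lemma D.3. With probability at least $1-\delta$, the following hold in all rounds:

- $|f^\top Zg|\le c_0\epsilon$ outside the diagonal case, and $|f^\top Zg|\le c_0\lambda\epsilon$ in that case;
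- the factors $\gamma_j=1/\widehat s_j$ satisfy $|\gamma_j-1|\le c_0\alpha$.

We claim that, at the start of round $\epsilon$, the matrix $\widehat\Theta$ vanishes on nonedges and is entrywise within $\epsilon$ of $\Theta$. This holds for $\epsilon=1$. Assume it holds for the current round.

Put $A=\Theta+\lambda I$ and $\Gamma=\operatorname{diag}(\gamma_j)$. Then $\widehat C_\lambda=\Gamma(A^{-1}+Z)\Gamma$, and
$$\Gamma\widehat Ae_i=\gamma_i(Ae_i+\Delta_i),\qquad\text{where}\quad\Delta_{iv}=\widehat\Theta_{iv}\gamma_v/\gamma_i-\Theta_{iv}.$$
The vector $\Delta_i$ is supported on $N(i)$, and its entries are at most $2\epsilon$ in magnitude.

Fix $i\ne j$, and expand
$$Ae_i+\Delta_i=\Theta e_i+\lambda e_i+\sum_v(\Delta_{iv}/\lambda)\,\lambda e_v .$$
The absolute values of the coefficients sum to at most $3$. In the product of the expansions for $i$ and $j$, the diagonal cases have total absolute coefficient at most $4\epsilon/\lambda+4k\epsilon^2/\lambda^2\le5/\lambda$. Hence
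$$|(Ae_i+\Delta_i)^\top Z(Ae_j+\Delta_j)|\le14c_0\epsilon .$$
For the main term,
$$(Ae_i+\Delta_i)^\top A^{-1}(Ae_j+\Delta_j)=\Theta_{ij}+\Delta_{ij}+\Delta_{ji}+\Delta_i^\top A^{-1}\Delta_j .$$
The last summand is at most $4k\epsilon^2/\lambda\le\epsilon/16$ in magnitude. Both $\Delta_{ij}$ and $\Delta_{ji}$ equal $\widehat\Theta_{ij}-\Theta_{ij}+O(c_0\epsilon)$, and $\gamma_i\gamma_j=1+O(c_0\epsilon)$. For small $c_0$, it follows that
$$|\Xi_{ij}-\Theta_{ij}|\le\epsilon/16+O(c_0\epsilon)\le\epsilon/4 .$$
Thresholding at $\epsilon/4$ removes every nonedge and leaves an error of at most $\epsilon/2$. This proves the claim.

After the last round the error is below $\alpha$, so every edge has a nonzero entry. The returned graph is exact. □

### D.4 Standard initializations

*Proof of Corollary 1.3.* Put $\phi_j(t)=\sqrt{1+t}\;e_j^\top\Theta e^{-t\Theta}z$. Since $(\Theta e^{-2t\Theta})_{jj}\le\min\{1,1/t\}$, Cauchy–Schwarz gives $\mathcal D(z)\le2z^\top\Theta z$. This settles the first case.

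In the other two cases, $z$ is centered Gaussian with covariance at most $K\Theta^{-1}$, where $K=k+1$. The same estimate gives $\|\phi_j(t)\|_2^2\le2K$.

For an eigenvalue $\mu$ of $\Theta$, the function $\sqrt{1+t}\,e^{-\mu t}$ is unimodal and at most $1+\mu^{-1/2}$. Its total variation is therefore at most $2(1+\mu^{-1/2})$. Expanding in eigenvectors and using $\operatorname{tr}\Theta=d$,
$$\int_0^\infty\|\phi_j'(t)\|_2\,dt\le2\sqrt K\sum_\mu(\sqrt\mu+1)\le4d\sqrt K .$$
Now $\sup_t|\phi_j|^p\le|\phi_j(0)|^p+p\int|\phi_j|^{p-1}|\phi_j'|\,dt$. Hölder's inequality and the Gaussian moment bounds give $\mathbb E\sup_t|\phi_j|^p\le d\,(CKp)^{p/2}$.

Take $p\asymp\log(d/\delta)$ and a union bound over $j$. Then $\mathcal D(z)\lesssim k\log(d/\delta)$ with probability at least $1-\delta/2$. Apply Theorem 1.2 conditionally on $z$, with failure probability $\delta/2$. □
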